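# The Price of Taking Turns: Near-Tight Limits for Non-Convex Federated Learning without Client Replacement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variance-reducing momentum and low-variance client selection are two standard ways to accelerate *federated learning* (FL). We show that they conflict when selection is balanced across rounds. Consider $N$ equally weighted clients served in *passes*, as in random reshuffling or cyclic participation. For small $\epsilon$, the optimal number of client visits for finding an $\epsilon$-stationary point is $\tilde\Theta(N^{2/3}\epsilon^{-2})$ when every client loss is smooth, and $\tilde\Theta(N^{3/4}\epsilon^{-2})$ under mean-square smoothness. Sampling with replacement needs only $\mathcal O(\sqrt N\epsilon^{-2})$. Under the corresponding dissimilarity bounds, the worst case over $N$ rises from $\epsilon^{-3}$ to $\tilde\Theta(\epsilon^{-4})$ and $\tilde\Theta(\epsilon^{-5})$. In the mean-square setting, every method working in passes thus has a polynomially worse guarantee than plain SGD with replacement. We also determine the cost of a minimum separation between visits. The lower bounds allow any adaptive order, any messages and memory, and polynomially many local gradient evaluations. They concern dimension-free guarantees, and the hard instances have dimension exponential in $N$.**

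## I. Introduction

In cross-device FL, a server trains a model while contacting only a few clients per round [2]. Since clients hold different data, their updates are noisy estimates of the global gradient. Two remedies are common. *Variance-reducing momentum* corrects a running estimate by gradient differences, improving the rate for the squared gradient norm from $T^{-1/2}$ to $T^{-2/3}$ over $T$ rounds [3]–[6]. *Low-variance selection* keeps each client's participation close to its fair share.

FedMoS [1] argues that these remedies should be designed together. Its selection problem [1, Eq. (26)] minimizes the variance of the aggregation weights within a round. The same principle can be applied across rounds. For $N$ consecutive draws and equal weights, the feasible designs are the doubly stochastic matrices and the optimal ones are the permutations: every client takes exactly one turn. Random reshuffling [8] and cyclic participation [10] work this way, and private training uses a related minimum separation between visits [11]. Does momentum keep its speedup under such schedules?

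The question is difficult for two reasons. First, partway through a pass, the model depends on the clients already served, so the remaining clients need not represent the population at that model. Second, a lower bound must exploit this effect using losses fixed *before* the order is drawn, against algorithms that may randomize, run long local computations, or erase their traces.

We construct losses on which progress forces an algorithm to record a large set of clients it has just used. The next descent direction is then held only by those clients. Our contributions are as follows.

- We determine the round complexity of FL in passes up to a logarithmic factor, for three standard function classes and small enough $\epsilon$. Random reshuffling is near-optimal among all orders.
- Uniformly in $N$, the best rates in passes are $T^{-1/2}$, $T^{-2/5}$ and $T^{-1/3}$, up to logarithms. With replacement they are $T^{-2/3}$, $T^{-2/3}$ and $T^{-1/2}$.
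- For smooth clients, small $\epsilon$ and $M\le\sqrt N$ clients per round, a separation of $\tau$ rounds is free until $M\tau$ reaches order $N^{5/6}$. Beyond that, the complexity grows linearly in $\tau$, up to logarithms.

## II. Preliminary and System Overview

### A. Federated Learning

Client $i\in\mathcal N=\{1,\dots,N\}$ has a differentiable loss $f_i$, and $f=\frac1N\sum_if_i$ satisfies $f(0)-\inf f\le\Delta$. In each of $T$ rounds, the server selects at most $M$ distinct clients. During its *visit*, a client receives any message, makes adaptive oracle calls $x\mapsto(f_i(x),\nabla f_i(x))$, and returns any message. All parties may randomize and keep unlimited state. Let $q$ bound the total number of calls.

An algorithm *succeeds* on a class if its output satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every instance in every dimension, with $T$ and $q$ independent of the dimension.

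### B. Client Selection

*1) Passes:* Let $M$ divide $N$, and split the rounds into consecutive groups of $N/M$. An algorithm *works in passes* if no client is selected twice in a group. The order may be adaptive. *Random reshuffling* uses an independent uniform permutation in each pass.

*2) Minimum separation:* An algorithm is *$\tau$-separated* if visits to the same client are at least $\tau$ rounds apart. Idle rounds are allowed and counted.

FedMoS itself resamples every round, so neither restriction applies to it. Our results concern extending its selection principle across rounds.

## III. Momentum without Replacement

### A. Algorithm Design

Algorithm 1 uses the recursive momentum of [3], [4], but draws its batches from only a small part of a random permutation. Each batch occupies its own rounds, and surplus replies are ignored.

> **Algorithm 1: One epoch**
>
> **Input:** point $x_0$, estimate $v_0$ of $\nabla f(x_0)$, length $k$
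>
> 1. Set $x_1=x_0-v_0/(2L)$.
> 2. For $t=1,\dots,k-1$:
>    - take a batch $\mathcal B_t$ of $48k$ new clients from the permutation;
>    - set $v_t=v_{t-1}+\frac1{48k}\sum_{i\in\mathcal B_t}(\nabla f_i(x_t)-\nabla f_i(x_{t-1}))$;
>    - set $x_{t+1}=x_t-v_t/(2L)$.
> 3. Start the next epoch at $x_k$.

The final output is uniform among the points from which a step was taken.

### B. Model Assumptions

We treat three classes separately. All inequalities hold for every $x,y$.

**Assumption 1** (Uniform). *For every $i$, $f_i$ is $L$-smooth and $\|\nabla f_i(x)-\nabla f(x)\|\le\varsigma$.*

**Assumption 2** (Mean Square). *$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.*

**Assumption 3** (Variance Only). *$f$ is $L$-smooth and $\frac1N\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.*

Assumption 1 is the non-convex setting of [1] with exact local gradients. The other two are the classes of [6]. Write

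$$Q=L\Delta/\epsilon^2,\qquad\kappa=\varsigma/\epsilon,\qquad\Gamma=\log(Nq).$$

Let $(\alpha,\beta)$ equal $(\frac13,\frac13)$, $(\frac14,\frac14)$ and $(0,\frac14)$ under Assumptions 1, 2 and 3, respectively. The letters $c,C$ denote positive universal constants.

### C. Convergence Rate

**Theorem 1** (Passes). *Fix one of the three assumptions.*

*(a) If $M\le\sqrt N$, an algorithm using random reshuffling and at most two calls per visit succeeds, for every $\varsigma$, with*

$$T=\mathcal O\Big(\frac{N+N^{1-\alpha}Q}{M}\Big).$$

*(b) If $N\ge2048$, $\kappa\ge CN^\beta$ and $Q\ge CN^\alpha\Gamma$, every successful algorithm working in passes has*

$$T\ge\frac{c\,N^{1-\alpha}Q}{M\,\Gamma}.$$

**Corollary 1.** *Fix $L,\Delta,\varsigma>0$ and $M=1$, and allow polynomially many calls in $N$ and $1/\epsilon$. As $\epsilon\to0$, the optimal number of rounds in passes, in the worst case over $N$, is $\tilde\Theta(\epsilon^{-4})$, $\tilde\Theta(\epsilon^{-5})$ and $\tilde\Theta(\epsilon^{-6})$ under Assumptions 1, 2 and 3, respectively.*

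**Theorem 2** (Minimum Separation). *Take Assumption 1 or 2, with $N\ge2048$, $M\le\sqrt N$, $\kappa\ge C\sqrt N$ and $Q\ge C\sqrt N\,\Gamma$. Put*

$$T^*=Q\Big(\frac{\sqrt N}{M}+\frac{\tau}{N^\alpha}\Big).$$

*Every successful $\tau$-separated algorithm has $T\ge cT^*/\Gamma$. One with at most two calls per visit succeeds with $T=\mathcal O(T^*)$.*

TABLE I: Client visits, omitting logarithms, in the range of Theorem 1(b). The bounds with replacement are from [4], [5], [7].

| Assumption | With replacement | In passes | Worst $N$, with replacement | Worst $N$, in passes |
|---|---|---|---|---|
| 1 | $N+\sqrt NQ$ | $N^{2/3}Q$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ |
| 2 | $N+\sqrt NQ$ | $N^{3/4}Q$ | $\epsilon^{-3}$ | $\epsilon^{-5}$ |
| 3 | $\kappa^2Q$ | $NQ$ | $\epsilon^{-4}$ | $\epsilon^{-6}$ |

### D. Proof of the Upper Bounds

Let $\nu=2$ under Assumption 1 and $\nu=1$ otherwise. The next lemma compares used and unused clients, as in [12].

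**Lemma 1.** *Condition on at most $n\le N/2$ used clients. Let $a_1,\dots,a_N$ be vectors determined by the past, with sum zero. Let $\varrho$ be their maximum norm if $\nu=2$, and their root-mean-square norm if $\nu=1$. Their average over $b$ uniformly chosen unused clients has mean of squared norm at most $4\varrho^2(n/N)^\nu$, and variance at most $2\varrho^2/b$.*

*Proof.* The sum over unused clients is minus the sum over used ones. Its norm is at most $n\varrho$ if $\nu=2$, and at most $\sqrt{nN}\varrho$ if $\nu=1$. At least $N/2$ clients are unused, which gives the first claim and bounds their second moment by $2\varrho^2$. Sampling without replacement does not increase the variance of an average. ∎

Suppose that $k=1$, or that Assumption 1 or 2 holds and at most $n$ clients per permutation are used, where

$$96k^2(n/N)^\nu\le1.\tag{1}$$

Put $e_t=v_t-\nabla f(x_t)$. Apply Lemma 1 to the centered gradient differences, for which $\varrho\le2L\|x_t-x_{t-1}\|$. Split $e_t$ into $e_0$, a martingale and a sum of conditional means. This gives

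$$\mathbb E\|e_t\|^2\le3\mathbb E\|e_0\|^2+\frac{L^2}{k}\sum_{r<k}\mathbb E\|x_{r+1}-x_r\|^2.$$

Smoothness of $f$ gives

$$\|\nabla f(x_t)\|^2\le4L(f(x_t)-f(x_{t+1}))+\|e_t\|^2-2L^2\|x_{t+1}-x_t\|^2.$$

Run $\lceil8Q/k\rceil$ epochs, with $S$ steps in total. Summing yields

$$\mathbb E\|\nabla f(\hat x)\|^2\le\frac{\epsilon^2}2+\frac1S\Big(3k\sum_{\rm epochs}\mathbb E\|e_0\|^2-L^2\sum_{\rm steps}\mathbb E\|x_{t+1}-x_t\|^2\Big).\tag{2}$$

**Theorem 1(a).** Take $k=\max\{1,\lfloor cN^\alpha\rfloor\}$. One pass computes $v_0=\nabla f(x_0)$, and a second runs the epoch. If $k\ge2$ and $c$ is small, (1) holds with $n=48k^2$. The epoch fits in a pass because $k(48k+M)\le N$. Since $e_0=0$, (2) proves the claim.

**Corollary 1, upper bound.** Note that $1/\beta=2+2/\nu$. For $N\le C\kappa^{1/\beta}$, use Theorem 1(a).

For larger $N$, take $k=\lceil\kappa\rceil$ under Assumptions 1 and 2, and $k=1$ under Assumption 3. Compute each $v_0$ by averaging $\lceil24\kappa^2\rceil$ new client gradients. Run as many complete epochs as fit in the first $n=\lfloor cN\kappa^{-2/\nu}\rfloor$ visits of a pass, then wait for the next pass.

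For small $c$, condition (1) holds and Lemma 1 gives $3\mathbb E\|e_0\|^2\le\epsilon^2/2$. Thus (2) gives success. An epoch uses $\mathcal O(\kappa^2)\le n/2$ clients when $C$ is large, so each completed pass uses at least $n/2$. Hence $T=\mathcal O(\kappa^{2+2/\nu}(1+Q/k))$, as claimed.

**Theorem 2, upper bound.** After $\tau$ idle rounds, a fresh independent permutation is available. Use two per epoch, with $k$ as in Theorem 1(a). The second runs Algorithm 1, and the first computes $v_0$ by a nested estimate in the manner of [13].

Every $E=\lceil\sqrt N/k\rceil$ epochs, compute $v_0$ exactly. Otherwise add to the previous $v_0$ the gradient difference between the two epoch starting points, averaged over $3k^2E\le N$ clients. These updates are conditionally unbiased. Hence $\mathbb E\|e_0\|^2$ is at most $L^2/(3kE)$ times the sum of expected squared step lengths in its group of $E$ epochs. The bracket in (2) is therefore nonpositive.

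Apart from $\mathcal O(N/M)$ initial rounds, each epoch costs $\mathcal O(\tau+k\sqrt N/M)$ rounds on average. The total is $\mathcal O(T^*)$. ∎

## IV. Lower Bounds for Adaptive Client Selection

### A. Forced Returns

List the oracle calls round by round, keeping the calls of each visit consecutive. A *return* is a triple of calls, not necessarily adjacent, to clients $i,i',i$ in that order, with $i'\ne i$. Its first and last calls belong to different visits.

**Proposition 1.** *There is a universal $c_0>0$ with the following property. For positive integers $m,H,q$ with $1024m\le N$, there is a random instance such that:*

1. *$f$ is $C$-smooth and $f(0)-\inf f\le CH\Gamma$.*
2. *Assumption 1 holds with $L=\varsigma=C(\sqrt m+N/m)$, and Assumption 2 holds with $L=\varsigma=C(\sqrt m+\sqrt{N/m})$.*
3. *For every algorithm making at most $q$ calls, the following holds with probability at least $1/2$. If $\|\nabla f(\hat x)\|\le c_0$, the call list contains $H$ disjoint intervals, each containing a return and involving at least $m$ clients.*

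*Proof of the lower bounds, given Proposition 1.* Let $\lambda=\sqrt m+N/m$ under Assumption 1, and $\lambda=\sqrt m+\sqrt{N/m}$ otherwise. Let $\lambda'=\lambda$ under Assumptions 1 and 2, and $\lambda'=1$ under Assumption 3. Replace $f_i(x)$ by $ar f_i(x/r)$, where

$$a=2\epsilon/c_0,\qquad r=C\lambda'a/L,\qquad H=\lfloor cQ/(\lambda'\Gamma)\rfloor.$$

The scaled instance belongs to the required class when $\kappa\ge C\lambda$. A successful algorithm reaches gradient norm at most $2\epsilon$ with probability at least $3/4$. Some run therefore contains the $H$ intervals.

In passes, each return crosses a pass boundary, so $T\ge HN/M$. Under separation, $T\ge H\tau$. Choose $m=\lceil N^{2\beta}/1024\rceil$, so that $\lambda=\Theta(N^\beta)$ and $\lambda'=\Theta(N^\alpha)$. This proves Theorem 1(b) and the $\tau$ term of Theorem 2.

At least $m-1$ visits begin within each interval, so $MT\ge H(m-1)$. Choosing $m=\lfloor N/1024\rfloor$ gives the other term of Theorem 2. Corollary 1 follows from Theorem 1(b) with $N=\lfloor(\kappa/C)^{1/\beta}\rfloor$. ∎

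The rest of this section proves Proposition 1.

### B. Hard Instance Design

The instance is a chain of $H$ *segments*, each with five parts. Clients *deposit* noisy copies of a direction. Combining enough copies opens a gate, which issues a key faintly *stamped* with a set of depositors. The stamp is then *amplified*. Only a client outside a designated part of that set can *relay* the key, and only a client inside it can use the relayed key to *exit*.

**Blocks.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\rho(x)=x$ for $\|x\|\le1$, and $\rho(x)=(1+\tanh(\|x\|-1))x/\|x\|$ otherwise. Then $\|\rho\|\le2$, and its first two derivatives are bounded independently of dimension. Moreover,

$$\rho(x)=ax,\qquad D\rho(x)=aI-bxx^\top\succ0,\tag{3}$$

for scalars $a\in(0,1]$ and $b\ge0$ depending on $x$.

Let $\mathcal A=\{A\subseteq\mathcal N:|A|\ge m\}$, and let $\hat A$ consist of the $m$ smallest elements of $A$. Segment $h$ has *hidden blocks*

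$$z\in\mathbb R^{\{0\}\cup\mathcal N},\qquad y^0,\dots,y^J,w\in\mathbb R^{\{0\}\cup\mathcal A},\qquad s_h\in\mathbb R.$$

Set $s_0=1$. For each hidden block, the model has its own component $x_b\in\mathbb R^d$, and the hidden block equals $O_b^\top\rho(x_b)$. The $O_b$ are independent uniformly random isometric embeddings into $\mathbb R^d$. Every hidden block thus has norm at most $2$.

**Directions.** Let $\ell=32\sqrt m\le\sqrt N$ and $\delta_j^2=N^{-24}(25/24)^j$. Let $J=\mathcal O(\Gamma)$ be the first index with $\delta_J\ge400\sqrt{Nq}$. With $e$ now denoting standard basis vectors, define

$$W_i=e_0+\ell e_i,\qquad u_A^j=e_0+\delta_je_A.$$

The mean $\bar W$ of the $W_i$ has norm between $1$ and $\sqrt2$. The following closed convex sets contain the origin:

$$\mathcal C=\Big\{z:\sum_{i\in\mathcal N}\big(\langle z,W_i\rangle-\tfrac14\big)_+\le\tfrac{\ell^2}8\Big\},$$

$$\mathcal P_j=\big\{(y,y'):\langle y,u_A^j\rangle+\langle y',u_A^{j+1}\rangle\le\tfrac14\ \text{ for all }A\in\mathcal A\big\}.$$

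**Stamps.** Call $\langle z,W_i\rangle$ the *score* of client $i$. For $A\in\mathcal A$, set

$$\chi_A(z)=\prod_{i\in A,\,i'\notin A}\psi\big(N^2\langle z,W_i-W_{i'}\rangle\big),\qquad\phi_A=\chi_A\prod_{B\in\mathcal A,\,|B|<|A|}(1-\chi_B).$$

The function $\chi_A$ vanishes near $z$ unless all scores in $A$ strictly exceed all other scores. Such sets are nested, with at most one of each size. Since $\chi_{\mathcal N}=1$, telescoping gives $\sum_A\phi_A=1$.

**Losses.** Let $\Lambda\ge100$ be a large universal constant, and let $\eta=2^{-N}(Nq)^{-C}$ with $C$ large. In segment $h$, define

$$\begin{aligned}
\mathrm{Dep}_i&=\Lambda(3+\langle z,W_i\rangle),\\
\mathrm{Sta}&=\psi(4\,\mathrm{dist}(z,\mathcal C))\sum_A\phi_A(z)\langle y^0,u_A^0\rangle,\\
\mathrm{Amp}_j&=\mathrm{dist}^2((y^j,y^{j+1}),\mathcal P_j),\qquad 0\le j<J,\\
\mathrm{Rel}_i&=\big(y_0^J+w_0-\tfrac1{100}\big)_+^2+\sum_{A:\,i\notin\hat A}\Big(w_A+\frac{\langle y^J,u_A^J\rangle-4}{\delta_J}\Big)_+^2,\\
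\mathrm{Exit}_i&=(3+s_h)\Big[(w_0-\eta)_+^2+\frac Nm\sum_{A:\,i\in\hat A}(w_A-\eta)_+^2\Big].
\end{aligned}$$

Put $G^h=\mathrm{Sta}+\sum_j\mathrm{Amp}_j$ and $P_i^h=\mathrm{Dep}_i+\mathrm{Rel}_i+\mathrm{Exit}_i$. The average $\bar P^h$ over clients is nonnegative. Following [6], we switch heterogeneity off behind the frontier, using

$$\Theta_h=1-\psi\Big(128\sum_{r\ge h}(s_r-\tfrac18)_+^2\Big).$$

The client losses are $f_i(x)=\frac12\|x\|^2-\Phi_i$, where

$$\Phi_i=\Lambda\sum_{h=1}^H\Big[G^h+\psi(2s_{h-1})\big(\bar P^h+\Theta_h(P_i^h-\bar P^h)\big)\Big].\tag{4}$$

Their average is $f=\frac12\|x\|^2-\Phi$, with $\Phi=\Lambda\sum_h[G^h+\psi(2s_{h-1})\bar P^h]$.

### C. Regularity and Stationary Points

**Lemma 2.** *Parts 1 and 2 of Proposition 1 hold.*

*Proof.* Work on the domain where each hidden block has norm at most $3$. Call a function *regular* if its value, its gradient and the Lipschitz constant of its gradient are $\mathcal O(1)$ there. The product of two regular functions is regular.

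Squared distance to a convex set has a $2$-Lipschitz gradient. Hence $\mathrm{Amp}_j$ is regular. So is $\psi(4\,\mathrm{dist}(z,\mathcal C))$, which is a smooth function of squared distance.

The other factor of $\mathrm{Sta}$ is $y_0^0+\delta_0\sum_A\phi_Ay_A^0$. Near any point, at most $N$ of the $\chi_A$ are nonzero. Each is a product of at most $N^2$ factors with first and second derivatives $\mathcal O(N^{5/2})$ and $\mathcal O(N^5)$. The first two derivatives of the sum are therefore $\mathcal O(N^{12})$. Since $\delta_0=N^{-12}$, $\mathrm{Sta}$ is regular.

A summand of $\mathrm{Rel}_i$ indexed by $A$ is positive only if $w_A+y_A^J>1/\delta_J$. At most $36\delta_J^2$ indices satisfy this. Their linear forms have coefficient vectors $(e_0/\delta_J+e_A,e_A)$, whose Gram matrix has norm at most $38$. Thus $\mathrm{Rel}_i$, which vanishes near zero, is regular.

The average deposit is regular. So is the average exit, which equals $(3+s_h)\|(w-\eta)_+\|^2$ with $\eta$ subtracted coordinatewise. Consequently, $\Phi$ is a sum of $\mathcal O(H\Gamma)$ regular terms. Each term involves $\mathcal O(1)$ blocks, and each block occurs in $\mathcal O(1)$ terms. Composition with $\rho$ proves part 1.

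For part 2, $\Theta_h$ is regular because its inner sum $S$ satisfies $\|\nabla S\|^2=4S$. If $s_{h-1}\ge\frac14$, every $\Theta_{h'}$ with $h'<h$ vanishes nearby. So near any point at most one segment contributes to $\Phi_i-\Phi$, and it suffices to bound a single $P_i^h$.

The deposit contributes $\mathcal O(\ell)$ and the relay $\mathcal O(1)$. The client-dependent part of the exit is $(3+s_h)\frac Nm\|\Pi_i(w-\eta)_+\|^2$, where $\Pi_i$ keeps the coordinates $A$ with $i\in\hat A$. For every vector $v$,

$$\max_i\tfrac Nm\|\Pi_iv\|\le\tfrac Nm\|v\|,\qquad\tfrac1N\sum_i\big(\tfrac Nm\|\Pi_iv\|\big)^2\le\tfrac Nm\|v\|^2.$$

Apply these inequalities to $(w-\eta)_+$ and its differences. The value, gradient and gradient Lipschitz constant of the exit are then $\mathcal O(N/m)$ uniformly in $i$, and $\mathcal O(\sqrt{N/m})$ in root mean square. Multiplication by regular gates and composition with $\rho$ preserve these bounds. ∎

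**Lemma 3.** *If $c_0$ is small enough and $\|\nabla f(x)\|\le c_0$, then $s_H\ge\frac12$.*

*Proof.* Let $v_b$ be the gradient of $\Phi$ in hidden block $b$. Then $x_b=D\rho(x_b)O_bv_b+e$, with $\|e\|\le c_0$.

If $\|x_b\|\le1$, the hidden block is within $c_0$ of $v_b$. Otherwise, taking the inner product with $x_b$ shows $\langle x_b,O_bv_b\rangle>0$. By (3), $\rho(x_b)$ is then within $c_0$ of a nonnegative multiple of $O_bv_b$, and it has norm at least $1$.

In both cases, the hidden block is within $c_0$ of a nonnegative multiple of $v_b$ of norm at least $\min\{\|v_b\|,0.9\}$. Denote this multiple by a bar, and call the block *on* if its norm is at least $0.9$.

Outside the $z$ blocks, every term contributes a coordinatewise nonnegative vector to $v_b$. In block $y^j$, these contributions lie in the cone generated by the $u_A^j$, together with $e_0$ when $j=J$. For the amplifiers this follows from the normal cone of $\mathcal P_j$.

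Hence one contribution of norm at least $1$ turns such a block on. By regularity and $\Lambda\ge100$, a gradient of norm at least $1/50$ at the barred point, before multiplication by $\Lambda$, is sufficient. Assume $s_{h-1}\ge\frac12$, so that $\psi(2s_{h-1})=1$.

*Stamp.* Here $v_z=\Lambda(\Lambda\bar W+\mathcal O(1))$, with the error bounded independently of $\Lambda$. For large $\Lambda$, this gives $\langle z,\bar W\rangle\ge0.8\|\bar W\|$. Every $p\in\mathcal C$ has $\langle p,\bar W\rangle\le\frac38$. Thus $\mathrm{dist}(z,\mathcal C)\ge\frac14$, and $\mathrm{Sta}$ has $y^0$-gradient $\sum_A\phi_Au_A^0$, of norm at least $1$. So $y^0$ is on.

*Amplifier.* Suppose $y^j$ is on, with $j<J$, and write $\bar y^j=\sum_Aa_Au_A^j$, where $a_A\ge0$. Then $\sum_Aa_A\le\|\bar y^j\|$. Combining the constraints of $\mathcal P_j$ with weights $a_A$ gives

$$\mathrm{dist}((\bar y^j,\bar y^{j+1}),\mathcal P_j)\ge\frac{\|\bar y^j\|^2-\frac14\|\bar y^j\|}{2\|\bar y^j\|}\ge0.3.$$

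Since $\delta_{j+1}\ge\delta_j$, at least half of the squared gradient norm of $\mathrm{Amp}_j$ lies in block $y^{j+1}$. That block is therefore on.

*Relay.* Suppose $y^J$ is on. If $\bar y_0^J\ge\frac1{50}$, the $w_0$-derivative of the average relay is at least $\frac1{50}$. Otherwise, the cone condition $\sum_A\bar y_A^J\le\delta_J\bar y_0^J$ gives

$$\sum_A\min\{\bar y_A^J,4/\delta_J\}^2\le4\bar y_0^J\le0.08.$$

The $w_A$-derivative is at least $(\bar y_A^J-4/\delta_J)_+$, because $m\le N/2$. These derivatives have joint norm at least $0.9-0.02-\sqrt{0.08}>\frac12$. So $w$ is on.

*Exit.* The $s_h$-derivative of the average exit is $\|(\bar w-\eta)_+\|^2\ge(0.9-2^{N/2}\eta)^2>\frac12$. Thus $s_h$ is on, and $s_h\ge\frac12$. Induction on $h$ finishes the proof. ∎

### D. What an Algorithm Can Learn

The *hidden gradient* of a call to client $i$ is the gradient of $\Phi_i$ in the hidden blocks. The following is a form of the random rotation argument of [14].

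**Lemma 4.** *For some $d=2^{\mathcal O(N)}\mathrm{poly}(q,H)$, the following holds with probability at least $1/2$. At every call and at the output, each hidden block is within $\eta$ of the span of that block's components of earlier hidden gradients.*

*Proof.* Fix a block of dimension $D$, and condition on the algorithm's randomness and the other embeddings. Extend $O_b$ to a Haar orthogonal matrix $O$, and let $\Pi$ project onto the first $D$ coordinates.

At call $t$, reveal $O^\top\rho(x_b^t)$ and then $Og^t$, where $g^t$ is the block's hidden gradient. These data determine the reply. Before the call, $O$ is known on a subspace $R_t$ of dimension at most $2q$, and is conditionally Haar between the orthogonal complements. The component of $O^\top\rho(x_b^t)$ outside $R_t$, if nonzero, therefore has a conditionally uniform unit direction $r_t\in R_t^\perp$.

The $r_t$ are orthonormal. Counting the output as a last query, $\omega^2=\sum_t\|\Pi r_t\|^2$ has expectation at most $(q+1)D/(d-2q)$.

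By induction, $O^\top\rho(x_b^t)=g+\xi$, where $g$ is in the span of earlier hidden gradients and $\xi$ is in the span of the $r$'s. We have $\|\Pi\xi\|\le\omega\|\xi\|$ and $\|(I-\Pi)\xi\|\le2$. If $\omega\le\eta/4$, these give $\|\Pi\xi\|\le\eta$. Markov's inequality and a union bound over the blocks conclude the proof. ∎

Work on this event from now on. Segment $h$ is *finished* once a hidden gradient has a nonzero $s_h$-component. The first unfinished segment is *current*.

**Lemma 5.** *Each segment can be assigned initially empty sets $\mathcal U\subseteq\mathcal N$ and $\mathcal K'\subseteq\mathcal K\subseteq\mathcal A$ such that, while it is unfinished, all hidden gradients in its blocks $z$, $y^j$ and $w$ lie respectively in*

$$\mathrm{span}\{W_i:i\in\mathcal U\},\quad\mathrm{span}\{u_A^j:A\in\mathcal K\},\quad\mathrm{span}\{e_A:A\in\mathcal K'\}.$$*Only the current segment can change its sets or finish. In terms of the sets before the call, a call to client $i$ can only:*

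1. *add $i$ to $\mathcal U$;*
2. *add at most $N$ subsets of $\mathcal U$ to $\mathcal K$;*
3. *add to $\mathcal K'$ sets $A\in\mathcal K$ with $i\notin\hat A$;*
4. *finish the segment if $i\in\hat A$ for some $A\in\mathcal K'$.*

*Proof.* Induct over calls. By Lemma 4, each unfinished block is a vector in its stated span plus an orthogonal error of norm at most $\eta$. Each unfinished $s_r$ has absolute value at most $\eta$.

Consequently, no $\Theta_r$ has a nonzero derivative in an unfinished block. For the current segment $h$, we have $\Theta_h=1$ nearby, and the gates of later segments vanish nearby. It remains to examine $\psi(2s_{h-1})P_i^h$ and the terms $G^r$ with $r\ge h$. The deposit gives item 1.

*The gate of the stamp.* Let $V=\mathrm{span}\{W_i:i\in\mathcal U\}$. Every $v\in V$ satisfies

$$\langle v,W_i\rangle=v_0\quad(i\notin\mathcal U),\qquad\sum_{i\in\mathcal U}(\langle v,W_i\rangle-v_0)=\ell^2v_0.\tag{5}$$

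Define $\mathcal C_{\mathcal U}\supseteq\mathcal C$ by summing only over $\mathcal U$, and let $p$ be the projection of $z$ onto it. This set is invariant under translation by $V^\perp$, so $z-p\in V$. Let $v'$ be the component of $p$ in $V$. By (5),

$$\tfrac{\ell^2}8\ge\sum_{i\in\mathcal U}\big(\langle v',W_i\rangle-\tfrac14\big)=(|\mathcal U|+\ell^2)\big(v_0'-\tfrac14\big)+\tfrac{\ell^2}4.$$

Hence $v_0'\le\frac14-\frac1N$. Every client outside $\mathcal U$ thus has score below $\frac14$ at $p$, even after adding the error. So $p\in\mathcal C$, and $p$ is also the projection onto $\mathcal C$. The gradient of the gate lies in $V$.

*The sets in the stamp.* If $z\in\mathcal C$, then $\mathrm{Sta}$ vanishes nearby. This includes the case $\mathcal U=\varnothing$. Otherwise $z\notin\mathcal C_{\mathcal U}$. Let $v$ be the component of $z$ in $V$, and set $t_i=\langle v,W_i\rangle-v_0=\ell v_i$. Then

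$$\sum_{i\in\mathcal U}(t_i)_+>\ell^2/8,\qquad\sum_it_i^2\le4\ell^2.$$

The first inequality follows from $z\notin\mathcal C_{\mathcal U}$ if $v_0\le\frac14$, and from (5) otherwise.

Entries at most $\ell^2/(16N)$ contribute at most $\ell^2/16$. By Cauchy–Schwarz, at least $\ell^2/1024=m$ entries are larger. Thus $m$ clients in $\mathcal U$ have scores at least $v_0+64/N$, whereas all scores outside $\mathcal U$ are at most $v_0+1/N$.

Sorting the scores gives a set $A^*\subseteq\mathcal U$, with $|A^*|\ge m$, whose scores exceed all others by more than $N^{-2}$. If $\mathcal U=\mathcal N$, take $A^*=\mathcal N$. Near $z$ we have $\chi_{A^*}=1$. The nonzero $\phi_A$ therefore have $A\subseteq A^*$, and they depend only on scores in $A^*$. Their gradients lie in $V$, and the $y^0$-gradient involves at most $N$ such sets. This gives item 2.

*Amplifiers.* Project $(y^j,y^{j+1})$ onto the set defined by only those constraints of $\mathcal P_j$ with $A\in\mathcal K$. The displacement lies in the stated spans. It suffices to show that this projection satisfies all the other constraints.

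For empty $\mathcal K$ this is immediate. Otherwise, let $(p,p')$ be the components of the projection in the stated spans, so $|p_0'|\le3$. Put $\theta=\delta_j^2/|\mathcal K|\ge N^{-25}/q$. Averaging the known constraints, with the analogue of (5), gives

$$(1+\theta)(p_0+p_0')+\frac{\theta p_0'}{24}\le\frac14,\qquad\text{so}\qquad p_0+p_0'\le\frac14-\frac{\theta}{8(1+\theta)}.$$

For $A\notin\mathcal K$, the left side of its constraint is $p_0+p_0'+\mathcal O(\eta\delta_J)<\frac14$. So the amplifiers introduce no new sets.

*Relay and exit.* If $v=\sum_{A\in\mathcal K}a_Au_A^J$ has norm at most $2$, then

$$|v_0|\le2\sqrt{|\mathcal K|}/\delta_J\le1/200.$$

Also $|w_0|\le\eta$, and $|w_A|\le\eta$ for $A\notin\mathcal K'$. The first summand of $\mathrm{Rel}_i$, and all its summands with $A\notin\mathcal K$, therefore vanish nearby. The remaining gradients are multiples of $(u_A^J/\delta_J,e_A)$ with $i\notin\hat A$, giving item 3.

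Finally, only sets $A\in\mathcal K'$ with $i\in\hat A$ contribute to $\nabla\mathrm{Exit}_i$. Its $w$-gradient stays in the stated span, and its $s_h$-derivative gives item 4. ∎

*Proof of Proposition 1.* Lemma 2 gives parts 1 and 2. If $\|\nabla f(\hat x)\|\le c_0$, Lemmas 3–5 show that all segments have finished in order.

Consider the interval during which one segment is current. Let client $i$ finish it using a set $A$. Earlier in this interval, a client $i'\notin\hat A$ relayed $A$. Earlier still, every member of $A$ was called. Since $i\in\hat A\subseteq A$, the interval contains a return $i,i',i$ and involves at least $m$ clients. This proves part 3. ∎

## V. Related Work

**Momentum-based FL algorithms.** Recursive estimators [3]–[5] underlie the accelerated federated methods in [20], [21], whose partial-participation guarantees use fresh random cohorts. Algorithm 1 uses the same estimator. Its addition is the limit on how much of a pass may influence the model.

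**Selection without replacement.** For individually smooth non-convex losses, the analyses of random reshuffling [8] and of its variance-reduced form [9] contain a term of order $NQ$. Theorem 1 replaces this by $N^{2/3}Q$ and shows that the exponent is optimal. The lower bounds in [16], [17] concern the shuffled SGD iteration. We know of no earlier polynomial separation from sampling with replacement that covers all algorithms working in passes.

**Lower bounds and tracing.** Hidden chains, radial truncation and random rotations come from [14], and confining noise to the frontier comes from [6]. Our deposits resemble the dense weak hiding of [15], which proves the bound $\Omega(N+\sqrt NQ)$ on oracle calls under unrestricted access. Identity (5) is a form of the fingerprinting principle that accurate mean estimates reveal their contributors [18]. Encoding samples in iterates has also been used against SGD in convex learning [19]. The new steps here are the gate and amplifier that make this record impossible to remove, and the relay that turns it into a forced return.

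## VI. Conclusion

Making clients take turns removes the variance of their participation counts, but raises the worst-case complexity of non-convex FL by a polynomial factor. No momentum scheme or polynomial amount of local work avoids this loss. We determined it up to logarithms, for passes and for minimum separation, with equal weights and in the stated parameter ranges. We have not settled whether the separation holds in polynomial dimension, or what the complexity is for each population size above $\kappa^{1/\beta}$.
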